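# G-Computation with a Mismeasured, Slowly Varying Confounder: Collapse as Treatment Decisions Become Frequent

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investigator who analyzes an observational study as a sequential randomized trial does not believe that it is one. She believes that the recorded history captures most of what determined treatment, and that a nearly true assumption will give a nearly right answer. Robins (1997, Secs. 3.3 and 11) likewise holds that sequential randomization is never exact, and that the epidemiologist should record enough to make it approximately true. His identification theorems for the G-computation algorithm (Robins, 1986, 1997) concern the exact case. This paper asks what the algorithm computes in the approximate case.

We study a familiar imperfection. A confounder, which we call severity, influences treatment through its true value but is recorded with error. Follow-up has fixed length and contains $K$ visits, each with a measurement and a treatment decision. Severity varies slowly: its change between visits has mean and variance of order $1/K$. As $K$ grows, the record can determine severity ever more precisely, and the average departure from sequential randomization can tend to zero. One would expect the bias to vanish too.

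We prove that the bias can instead become as large as the range of prognosis allows. Suppose that severity has some chance of rising, and that the regime of interest favors the treatments that sicker subjects tend to receive. Then, under overlap and smoothness conditions, **the G-computation formula converges to the mean outcome of a subject of maximal severity** (Theorem 4.1). The limit does not depend on the effect of treatment on severity or on the initial distribution of severity. It is the same for every fixed accuracy of measurement short of perfection and every fixed strength of confounding. We call this *collapse*.

We also find where collapse begins. For a dichotomous confounder and the regime "always treat," the critical strength of confounding is $1/\log K$. At that strength, for finite-state Markov confounders with positive transition rates, we obtain the limit of the algorithm exactly. For a diffusive confounder, collapse occurs at any strength of larger order than $K^{-1/2}$.

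For a point treatment, adjustment for a nondifferentially misclassified binary confounder removes part of the bias under a monotonicity condition (Greenland, 1980; Ogburn and VanderWeele, 2012). Kyle et al. (2016) study and correct the bias due to mismeasured time-varying covariates. Zhang, Joffe and Small (2011) show that discrete observation of a continuous-time process can destroy sequential randomization. Namkoong et al. (2020) and Bruns-Smith (2021) show that worst-case errors can grow rapidly with the number of decisions when each is confounded by a fixed amount. Our conclusion concerns every law that meets the assumptions, and it holds although the residual confounding per decision vanishes. It contrasts with results for time-constant confounders, for which a long history helps (Blackwell and Yamauchi, 2021; Hatt and Feuerriegel, 2021).

The mechanism was described qualitatively by Ortega et al. (2021): a sequence model treats the actions imposed on it as evidence about hidden variables. We show that accurate and constantly renewed measurements do not stop it. Our basic identity is a form of the selection equation of Price (1970).

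Section 2 gives a numerical example and Section 3 the framework. Section 4 contains the main theorem and Section 5 the thresholds. Section 6 shows collapse in a single fixed continuous-time study, and Section 7 discusses consequences and limitations. The longer proofs are in three appendices.

## 2. Standard Analysis of a Study with an Accurate Test

Consider a hypothetical study of a drug that has no effect on anyone. Before each visit, a healthy subject falls permanently ill with probability $p=.001$. At each visit the subject is tested. The test is always positive in the ill, and is positive with probability $\eta=.05$ in the healthy. The subject then takes the drug with probability $.8$ if ill and $.4$ if healthy. Tests and treatments are recorded.

Take a subject who has just tested negative, and let the outcome be that all later tests are positive. Under every regime its probability is
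$$p/\{1-(1-p)\eta\}=.00105. \tag{2.1}$$

Now apply the G-computation algorithm, using the entire recorded history and the true conditional probabilities. Let $r$ be the probability of the regime's treatment in the ill divided by that in the healthy. Thus $r=2$ for "always treat" and $r=1/3$ for "never treat." After $n$ positive tests on the regime, the odds of illness at the next visit satisfy
$$R_0=\frac{p}{1-p},\qquad R_{n+1}=\frac{(r/\eta)R_n+p}{1-p},$$
and the algorithm returns
$$b=\prod_{n\ge0}\frac{\eta+R_n}{1+R_n}. \tag{2.2}$$
This equals $.00282$ for "always treat" and $.000056$ for "never treat." The analysis reports a risk ratio of about 50. No model was misspecified, and the test has perfect sensitivity and 95 percent specificity.

More frequent visits correspond to smaller $p$.

**Proposition 2.1:** Fix $r>0$ and let $p\to0$.

*(a)* If $\eta$ is fixed with $0<\eta<\min(1,r)$, then $b$ lies between two positive multiples of $p^\beta$, where $\beta=\log(1/\eta)/\log(r/\eta)$.

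*(b)* If $\eta=p^{1/\alpha}$, where $\alpha>0$ is not an integer, then the ratio of (2.2) to the true probability tends to $r^{\lfloor\alpha\rfloor}$.

**Proof:** We have $R_n=R_0\sum_{i\le n}[r/\{\eta(1-p)\}]^i$. In (a), $R_n$ first reaches 1 at $n^*=\log(1/p)/\log(r/\eta)+O(1)$. Earlier factors of (2.2) are $\eta\exp\{O(R_n)\}$, and the rest are $\exp\{O(1/R_n)\}$. The errors sum geometrically, so $b$ has the order of $\eta^{n^*}$.

In (b), $R_n\sim p(r/\eta)^n$ for each $n$. The factors with $n<\lfloor\alpha\rfloor$ are asymptotic to $\eta$. The factor with $n=\lfloor\alpha\rfloor$ is asymptotic to $R_n$, and the product of the others tends to 1. ∎

The true probability has order $p$. In case (a) the algorithm is therefore wrong by an unbounded factor whenever $r\ne1$.

## 3. A Formal Framework

### 3.1. The Observed Data

Put $\delta=1/K$. At visit $k=0,\dots,K-1$, a subject has an unobserved state $U_k$, a measurement $O_k$, and then a treatment $A_k$. The *record* before visit $k$ is $H_k$, so $H_{k+1}=(H_k,O_k,A_k)$. The law of the baseline pair $(H_0,U_0)$ is arbitrary.

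The state lies in a Borel subset of a Polish space with metric $d\le1$. *Severity* is $S_k=\varphi(U_k)$, where $\varphi$ takes values in $[0,1]$ and is 1-Lipschitz. Given the whole past and $U_k=u$:

- $O_k$ has density $f_k(o\mid u)$;
- $A_k$ has positive density $\pi_k(a\mid u)$;
- $U_{k+1}$ has law $T_k(dv\mid u)$.

Each kernel may depend arbitrarily on $K$ and on everything recorded before the variable it generates. We suppress this dependence. In particular, treatment may respond to the measurements and may affect later states. The outcome $Y$ has conditional mean $\mu(S_K)$ given the whole past, where $\mu$ is a fixed continuous function on $[0,1]$.

Write $\bar f_k$ and $\bar\pi_k$ for the conditional densities of $O_k$ and $A_k$ given only the preceding record. We always use the versions of conditional laws given by Bayes' rule.

### 3.2. Treatment Regimes and the G-computation Algorithm

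A regime $g$ draws $A_k$ from a law $g_k(da)$ that depends on $(H_k,O_k)$. Deterministic regimes are a special case. We assume consistency, and that $A_k$ is independent of the counterfactual data given the whole past, including the true states. By Theorem 3.1 of Robins (1997), the counterfactual law $P^g$ is then obtained by replacing each $\pi_k$ by $g_k$. The causal parameter $E(Y_g)$ is the mean of $\mu(S_K)$ under $P^g$.

The analyst has only the record. The G-computation algorithm draws $O_k$ from $\bar f_k$ and $A_k$ from $g_k$, for $k=0,\dots,K-1$, and averages $E(Y\mid H_K)$. Call the result $b(g)$. It is a functional of the true law of the observables, free of sampling and modeling error.

### 3.3. The Algorithm as a Selection Process

Define
$$r_k(a,u)=\frac{\pi_k(a\mid u)}{\bar\pi_k(a)},\qquad w_k(u)=\int r_k(a,u)\,g_k(da). \tag{3.1}$$
The weight $w_k(u)$ measures how naturally a subject in state $u$ complies with $g$, relative to others with the same record. Its conditional mean given $(H_k,O_k)$ is 1.

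Let $M_0$ be the law of $(H_0,U_0)$, and define further laws by three operations.

1. *Measurement.* Obtain $M_k'$ from $M_k$ by drawing $O_k$ from $f_k(\cdot\mid U_k)$.
2. *Treatment.* Obtain $M_k''$ from $M_k'$ by drawing $A_k$ from $g_k$ and multiplying the measure by $r_k(A_k,U_k)$.
3. *Transition.* Obtain $M_{k+1}$ from $M_k''$ by drawing $U_{k+1}$ from $T_k(\cdot\mid U_k)$.

Without the multiplication, these operations generate $P^g$. We write $M(Z)$ for the mean of $Z$ under $M$.

**Lemma 3.1:** Under each of these laws, the record is distributed as in the G-computation algorithm. The conditional law of the states given the record is the same as in the observed population. Hence
$$b(g)=M_K\{\mu(S_K)\}. \tag{3.2}$$
Further, for any integrable function $Z$ of the variables preceding $A_k$,
$$M_k''(Z)-M_k'(Z)=M_k'[Z\{w_k(U_k)-1\}]=M_k'[\operatorname{cov}\{Z,w_k(U_k)\mid H_k,O_k\}]. \tag{3.3}$$

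**Proof:** Up to any stage, the product of the observed kernels factors into the conditional law of the states given the record, the law of $H_0$, and the factors $\bar f_i$ and $\bar\pi_i$. The construction divides by each $\bar\pi_i$ and inserts $g_i$ in its place. This proves the first assertions. Eq. (3.3) follows by integrating over $A_k$. ∎

Eq. (3.3) is Price's equation, with compliance in the role of fitness. It says that the algorithm shifts weight toward the states that would have chosen the regime of their own accord.

**Lemma 3.2:** Suppose $U_k$ is discrete, $r_k\le B$ and $0\le\mu\le1$. Suppose some function of $(H_k,O_k)$ equals $U_k$ with probability at least $1-\eta$, given $(H_k,U_k)$. Then $|b(g)-E(Y_g)|\le BK\eta$.

**Proof:** Under $M_k'$, two conditionally independent draws of $U_k$ given $(H_k,O_k)$ differ with probability at most $2\eta$. Thus $|r_k-1|$ has mean at most $2B\eta$ when $A_k$ is drawn from $g_k$. Each multiplication therefore changes the law by at most $B\eta$ in total variation. Sum over $k$. ∎

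An error rate $o(1/K)$ is thus sufficient. Proposition 2.1(b), with $p$ of order $1/K$, shows that an error rate $K^{-1/\alpha}$ with $\alpha>1$ can already distort the incidence by a fixed factor. From now on the accuracy of measurement is fixed.

## 4. Collapse

### 4.1. The Main Theorem

The following conditions are imposed at all visits, records and states. Unless we say otherwise, their constants are positive and do not depend on $K$. Write $\chi^2(f,f')=\int f^2/f'-1$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Assumption 1 (slow variation):**
$$\int d(u,v)^2\,T_k(dv\mid u)\le\Lambda\delta,\qquad \Big|\int\{\varphi(v)-\varphi(u)\}\,T_k(dv\mid u)\Big|\le\Lambda\delta.$$

**Assumption 2 (imperfect measurement):** $\chi^2\{f_k(\cdot\mid u),f_k(\cdot\mid v)\}\le D\,d(u,v)^2$.

**Assumption 3 (overlap):** For $g_k$-almost every $a$, and all $u,v,u'$,
$$\pi_k(a\mid u)\le B\pi_k(a\mid u'),\qquad |\pi_k(a\mid u)-\pi_k(a\mid v)|\le B\,d(u,v)\,\pi_k(a\mid u').$$

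**Assumption 4 (the regime favors severity):** Whenever $\varphi(v)\ge\varphi(u)$,
$$s\{\varphi(v)-\varphi(u)\}\le w_k(v)-w_k(u)\le B\{\varphi(v)-\varphi(u)\}.$$

**Assumption 5 (severity can rise):** For each $\alpha>0$ there is $\gamma_\alpha>0$ such that, for all large $K$,
$$\int\{\varphi(v)-\varphi(u)\}_+^2\,T_k(dv\mid u)\ge\gamma_\alpha\delta$$
in one of the following two senses.

*(i)* The inequality holds whenever $\varphi(u)\le1-\alpha$.

*(ii)* It holds whenever $\alpha\le\varphi(u)\le1-\alpha$. In addition, $\varphi>0$, $E\log S_0\ge-\Lambda$, and $\int\log\varphi(v)\,T_k(dv\mid u)\ge\log\varphi(u)-\Lambda\delta$.

**Example (4.1):** Let $U_k$ be one of finitely many disease stages, with severity 1 at the highest. Let transitions have probabilities of order at most $\delta$, with an upward rate bounded away from zero below the highest stage. Let the stage be recorded through any fixed misclassification matrix with positive entries. Then Assumptions 1, 2 and 5(i) hold.

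**Example (4.2):** Let $S_k=U_k\in(0,1)$. Let $\operatorname{logit}U_k$ have conditionally normal increments, with mean $O(\delta)$ and variance between two positive multiples of $\delta$. Let $O_k$ be $U_k$ plus a normal error of any fixed positive variance. With a fixed initial value, Assumptions 1, 2 and 5(ii) hold.

In both examples the transitions may depend on treatment.

**Theorem 4.1:** Under Assumptions 1–4, as $K\to\infty$,
$$\sum_{k<K}M_{k+1}\{(S_{k+1}-S_k)_+^2\}\to0. \tag{4.1}$$
If Assumption 5 also holds, then $\min_{tK\le k\le K}M_k(S_k)\to1$ for every $t\in(0,1]$, and
$$b(g)\to\mu(1). \tag{4.2}$$

The proof is in Appendix 1.

**Remark:** The constant $D$ may be arbitrarily large and $s$ arbitrarily small. The proof plays two facts against each other. By (3.3), each treatment raises mean severity in proportion to the variance of severity given the record. Since severity is bounded, these variances have a bounded sum. But for every fixed $m$, noisy measurements cannot resolve the upward movements of the last $m$ visits. The sum is therefore at least about $m$ times the left side of (4.1), and $m$ is arbitrary.

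### 4.2. Dichotomous Treatments

Let $A_k\in\{0,1\}$, $p_k(u)=\pi_k(1\mid u)$ and $\bar p_k=\bar\pi_k(1)$. Suppose that $c\le p_k\le1-c$ and that sicker subjects are more likely to be treated, in the sense that
$$c\{\varphi(v)-\varphi(u)\}\le p_k(v)-p_k(u)\le C\{\varphi(v)-\varphi(u)\}\quad\text{if }\varphi(v)\ge\varphi(u). \tag{4.3}$$
Here $c$ and $C$ are positive constants. We first check that sequential randomization given the record does become approximately true.

**Proposition 4.1:** Under Assumption 1 and (4.3), in the observed population,
$$\frac1K\sum_{k<K}E\operatorname{var}(S_k\mid H_k,O_k)\le\Big(\frac{1+2\Lambda}{4c^2K}\Big)^{1/2}.$$
The average over $k$ of $E\{P(A_k=1\mid H_k,O_k,Y_g)-\bar p_k\}^2$ is at most $C^2$ times this bound.

**Proof:** Let $v_k$ be the conditional variance above, and follow the conditional mean of severity given the current record. It has martingale increments at measurements and treatments, and changes by at most $\Lambda\delta$ at transitions. Its increment at treatment $k$ has conditional variance
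$$\operatorname{cov}\{S_k,p_k(U_k)\mid H_k,O_k\}^2/\{\bar p_k(1-\bar p_k)\}\ge4c^2v_k^2.$$
Its square lies in $[0,1]$, so $4c^2\sum_kE(v_k^2)\le1+2\Lambda$. The Cauchy–Schwarz inequality gives the first assertion. For the second, the difference in braces is a conditional expectation of $p_k(U_k)-\bar p_k$, whose mean square is at most $C^2E(v_k)$. ∎

For $t\in(0,1]$ and $\omega\in[0,\infty]$, let $g_{\omega,t}$ treat with probability $\bar p_k$, except that in the last $\lceil tK\rceil$ visits it multiplies the odds of treatment by $\omega$. These are the incremental interventions of Kennedy (2019). "Always treat" is $g_{\infty,1}$ and "never treat" is $g_{0,1}$.

**Corollary 4.1:** In this setting, suppose Assumptions 1 and 2 hold, and Assumption 5 holds for both $\varphi$ and $1-\varphi$. Then $b(g_{1,t})=E(Y)$, while for fixed $t$ and $\omega$,
$$b(g_{\omega,t})\to\begin{cases}\mu(1),&\omega>1,\\ \mu(0),&\omega<1.\end{cases}$$

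**Proof:** At visits where $g_k=\bar\pi_k$, the algorithm reproduces the observed law. We may therefore regard the record before the last $\lceil tK\rceil$ visits as baseline data, which changes only the constants. At the remaining visits,
$$w_k(v)-w_k(u)=\frac{\omega-1}{1+(\omega-1)\bar p_k}\{p_k(v)-p_k(u)\}.$$
For $\omega>1$ the fraction lies between $1-1/\omega$ and $1/c$. Assumptions 3 and 4 follow, and Theorem 4.1 applies. For $\omega<1$, exchange the treatment labels and replace $\varphi$ by $1-\varphi$. ∎

The computed response curve thus tends to a step function. A one percent increase in the odds of treatment, over the last one percent of follow-up, is in the limit credited with making every subject maximally ill.

## 5. How Weak Must Confounding Be?

We now let the strength of confounding depend on $K$.

### 5.1. A Dichotomous Confounder

**Theorem 5.1:** Let $U_k=S_k\in\{0,1\}$. Suppose Assumptions 1–4 hold with $s\le1$, and $T_k(1\mid0)\ge\lambda\delta$ for some $\lambda\in(0,1]$. Put
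$$\varepsilon=\frac{s}{8B^2(1+D)^2},\qquad N=\frac{\lambda\,(sK)^{\varepsilon}}{6(1+D)}.$$
If $K\ge\max(\Lambda,4B/s)$, then for all $k\le K$,
$$M_k(1-U_k)\le2\{e^{-Nk/K}+\Lambda/N\}. \tag{5.1}$$
In particular, with the other constants fixed, $b(g)\to\mu(1)$ whenever $s\log K\to\infty$.

**Remark 5a:** The proof, in Appendix 2, uses only the conditional law of $U_k$ given the record. The theorem therefore holds for an arbitrary joint law, Markov or not, when $f_k$, $\pi_k$ and $T_k$ are read as conditional laws given $U_k$ and the record.

### 5.2. The Critical Case

The next result needs no ordering of the states and no monotonicity. Let states, measurements and treatments take finitely many values, with no baseline record. Assume the following, where only $\pi$ depends on $K$.

- $U_0$ has a positive law $\nu$.
- The measurement laws $f_u=f(\cdot\mid u)$ are positive, distinct, and the same for all visits and records.
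- Treatment has probabilities $\pi(a\mid u,o)>0$, and the regime has probabilities $g(a\mid o)$, where $o$ is the current measurement.
- After treatment $a$, the state moves from $u$ to $v\ne u$ with probability $\delta q_a(u,v)$, where $q_a(u,v)>0$.

**Theorem 5.2:** In this model, suppose that the finite limits
$$\kappa_{uv}(o,a)=\lim_{K\to\infty}(\log K)\log\frac{\pi(a\mid v,o)}{\pi(a\mid u,o)}$$
exist. For $u\ne v$ define
$$q(u,v)=\sum_{o,a}f_u(o)g(a\mid o)q_a(u,v),\qquad \theta_{uv}=\frac{\sum_{o,a}f_v(o)g(a\mid o)\kappa_{uv}(o,a)}{\sum_of_v(o)\log\{f_v(o)/f_u(o)\}},$$
$$\tilde q(u,v)=q(u,v)\,e^{\theta_{uv}}. \tag{5.2}$$
Choose the diagonals of $q$ and $\tilde q$ so that the rows sum to zero. For $t\in[0,1]$, the counterfactual law of $U_{\lfloor tK\rfloor}$ tends to $\nu e^{tq}$. Its law under $M_{\lfloor tK\rfloor}$ tends to $\nu e^{t\tilde q}$.

The proof is in Appendix 3.

**Remark 5b:** Detecting a change from $u$ to $v$ takes a number of visits close to $\log K$ divided by the denominator of $\theta_{uv}$ (Lorden, 1971; Khasminskii and Zeitouni, 1996). Eq. (5.2) says that the algorithm multiplies each transition rate by the likelihood ratio of the treatments imposed during this delay.

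**Example (5.1):** Take two states and the regime "always treat," with $\pi(1\mid1,o)/\pi(1\mid0,o)=r_K\in[1,2]$. If $(r_K-1)\log K\to0$, the bias vanishes. If this product has a finite positive limit, the algorithm inflates the onset rate and deflates the recovery rate according to (5.2). If it tends to infinity, the algorithm collapses, by Theorem 5.1 with $s=1-1/r_K$.

### 5.3. A Diffusive Confounder

A confounder that moves by small steps is much less forgiving.

**Theorem 5.3:** Let the state space be a subset of a fixed Euclidean space, with $d$ the Euclidean distance. Suppose that
$$\Big|\int(v-u)\,T_k(dv\mid u)\Big|\le\Lambda\delta,\qquad\int|v-u|^4\,T_k(dv\mid u)\le\Lambda\delta^2.$$
Suppose Assumptions 1–5 hold with $s=s_K\le1$, and with $Bs$ in place of $B$ in the last inequality of each of Assumptions 3 and 4. If $s\sqrt K\to\infty$, the conclusions of Theorem 4.1 hold.

The proof is in Appendix 1. The following model has unbounded states, but it can be solved exactly and shows the same scale.

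**Example (5.2):** Let
$$O_k=U_k+\tau e_k,\qquad A_k=cU_k+e_k',\qquad U_{k+1}=U_k+\delta\psi A_k+\sqrt\delta\,e_k'',$$
with $\tau>0$, $c\ne0$ and independent standard normal errors, and let $Y=U_K$. Let $V>0$ solve $V(V+\delta)=\delta/(\tau^{-2}+c^2)$, and take $U_0\sim N(0,V+\delta)$. The constant dose $a$ has $E(Y_g)=\psi a$.

The variance of $U_k$ given $H_{k+1}$ is always $V$. By the Kalman recursion, $m_k=M_k(U_k)$ satisfies $m_{k+1}=m_k+cV(a-cm_k)+\delta\psi a$. Hence
$$b(g)=a\Big(\frac1c+\frac{\delta\psi}{c^2V}\Big)\{1-(1-c^2V)^K\}.$$
If $c=\kappa/\sqrt K$, then $b(g)\to(\psi+\kappa\tau)a$. If $c$ is fixed, then $b(g)\to a/c$, whatever $\psi$ and $\tau$ may be. The algorithm returns the inverse of the assignment rule, much as spectral analysis of a feedback loop can return the inverse of the controller (Akaike, 1967).

## 6. Continuous Time

So far, adding visits has added treatment decisions. We now hold the study fixed and only observe it more closely.

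Let $U(t)$ be a stationary Markov chain on $\{0,1\}$ with both transition rates equal to 1. Let the dose, measured from a reference level, be
$$A(t)=\int_0^t\sigma_{U(x)}\,dW(x),\qquad0<\sigma_1<\sigma_0,$$
where $W$ is a Brownian motion independent of $U$. Let $Y=U(1)$. Treatment has no effect, and changes of dose are randomized given the covariate history.

At times $t_k=(k+1)/(K+1)$ we record $O_k$ and then $A_k=A(t_k)$. Here $O_k$ is $U_k=U(t_k)$, misclassified independently with probability $\eta\in(0,1/2)$. As $K\to\infty$, local majorities of the $O_k$ recover the covariate path.

**Corollary 6.1:** In this study, let $g$ hold the dose at the reference level. Then $E(Y_g)=1/2$, but $b(g)\to1$ as $K\to\infty$.

**Proof:** We apply Theorem 5.1 and Remark 5a. Only Assumptions 3 and 4 need checking. Put $t_{-1}=0$. Given the covariate path, the density of a zero dose increment over $(t_{k-1},t_k]$ is proportional to $1/\bar\sigma$, where $\bar\sigma^2$ is the average of $\sigma^2_{U(t)}$ over the interval. It lies in $[1/\sigma_0,1/\sigma_1]$, which gives Assumption 3 and the upper bound in Assumption 4.

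Given that both endpoints equal $v$, the mean of $1/\bar\sigma$ tends to $1/\sigma_v$. Given that they differ, it tends to
$$\int_0^1\{x\sigma_0^2+(1-x)\sigma_1^2\}^{-1/2}dx=\frac2{\sigma_0+\sigma_1}.$$
Up to a common factor and an error $o(1)$, $\pi_k(0\mid v)$ is thus a mixture of $1/\sigma_v$ and $2/(\sigma_0+\sigma_1)$. If $v$ is the more probable value of $U(t_{k-1})$ given $H_k$, the first component has weight $1-O(\delta)$. Since $1/\sigma_0<2/(\sigma_0+\sigma_1)<1/\sigma_1$, the difference $w_k(1)-w_k(0)$ is bounded below by a positive constant, uniformly over records that follow $g$. ∎

## 7. Is Approximate Randomization Enough?

In the setting of Section 4.2 it is not. The record determines severity, the average decision is nearly randomized, and the algorithm's answer is nonetheless unrelated to the effect of treatment. Any consistent estimator of $b(g)$ inherits this bias, including those based on inverse weighting or on a correctly specified pseudo-structural nested model. This distinguishes collapse from the non-robustness described by Robins (1997, Sec. 5), which is due to misspecified models. Comparing the simulated natural course with the data gives no warning, since $b(g_{1,t})=E(Y)$ exactly.

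Corollary 4.1 does suggest a different check. Robins (1997, Sec. 10) assumes that a very brief treatment has a negligible effect. Under collapse the algorithm violates this assumption, because its limit does not depend on $t$. A large computed effect of a brief regime is therefore a sign of residual confounding.

The data may still contain the answer. Suppose a discrete confounder is misclassified through a known invertible matrix, and the measurements influence nothing else. Inverting the matrix at each visit then recovers the joint law of confounder, treatment and outcome (compare Kuroki and Pearl, 2014). Our results show that such a correction can be needed even for an accurate instrument.

The results have limits. They do not apply when treatment depends only on what was recorded, since then $w_k\equiv1$. They do not cover a time-constant confounder, or a treatment that switches at a bounded rate as visits are added. The convergence in (5.1) can be slow, although Section 2 shows that the bias can be large well before the limit. We have not determined the limit for non-monotone confounding of fixed strength, or the critical limit for a general diffusion.

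## Appendix 1: Proofs of Theorems 4.1 and 5.3

**Proof of Theorem 4.1:** Let $z_k$ and $v_k$ be the mean and variance of $S_k$ given $(H_k,O_k)$. Put
$$e_k=M_k'(v_k),\qquad G_k=M_{k+1}\{(S_{k+1}-S_k)_+^2\}\le\Lambda\delta.$$
We use repeatedly that a covariance is half the mean product of the differences between two independent draws.

*Step 1: the variances have a bounded sum.* Assumption 4 gives $\operatorname{cov}\{S_k,w_k(U_k)\mid H_k,O_k\}\ge sv_k$. By (3.3) and Assumption 1,
$$M_{k+1}(S_{k+1})\ge M_k''(S_k)-\Lambda\delta\ge M_k(S_k)+se_k-\Lambda\delta. \tag{A1.1}$$
Hence
$$\sum_{k<K}e_k\le(1+\Lambda)/s. \tag{A1.2}$$

*Step 2: recent movement is not resolved.* Fix an integer $m\ge1$ and a visit $j\le K-1-m$. Consider the stages from $M_j$ to $M_{j+m}'$. At each stage let $U$ be the current state, and put $\Delta=\varphi(U)-S_j$. Let $\rho$ be the conditional law of $U$ given the current record *and* $U_j$. Define
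$$Q=\int d(u,U_j)^2\rho(du),\qquad\bar\Delta=\int\{\varphi(u)-S_j\}\rho(du).$$
Primes indicate the stage, and $\|\cdot\|$ is the $L_2$ norm under the law of that stage. We claim that
$$\|Q\|\le C\delta,\qquad\|\bar\Delta\|\le C\delta, \tag{A1.3}$$
where $C$ depends only on $m,\Lambda,B,D$. Both quantities vanish at the first stage. We examine the three operations.

At a measurement, given $(U_j,H_k)$, the variable $O_k$ has density $f^\rho=\int f_k(\cdot\mid u)\rho(du)$. We have $Q'=Qf^*(O_k)/f^\rho(O_k)$, where $f^*$ is the mixture with weights proportional to $d(u,U_j)^2\rho(du)$. By joint convexity of $\chi^2$ and Assumption 2, $\chi^2(f^*,f^\rho)\le D$. Thus $\|Q'\|^2\le(1+D)\|Q\|^2$. Also
$$\bar\Delta'-\bar\Delta=\int\{\varphi(u)-S_j\}\Big\{\frac{f_k(O_k\mid u)}{f^\rho(O_k)}-1\Big\}\rho(du)$$
has conditional mean zero. By the Cauchy–Schwarz inequality and convexity, its conditional second moment is at most $QD\iint d(u,v)^2\rho(du)\rho(dv)\le4DQ^2$. Therefore
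$$\|\bar\Delta'\|^2\le\|\bar\Delta\|^2+4D\|Q\|^2. \tag{A1.4}$$

At a treatment, Assumption 3 shows that $\rho'$ is multiplied by a function that is at most $B$ and is $B$-Lipschitz. Hence
$$Q''\le BQ',\qquad|\bar\Delta''-\bar\Delta'|\le2BQ'. \tag{A1.5}$$
The underlying measure is multiplied by $r_k\le B$.

At a transition, the new $Q$ is at most $2Q''+2\Lambda\delta$, and $\bar\Delta$ changes by at most $\Lambda\delta$.

Induction gives (A1.3). Conditioning on $U_j$ can only decrease a mean conditional variance, so
$$e_{j+m}\ge M_{j+m}'(\Delta^2)-\|\bar\Delta'\|^2. \tag{A1.6}$$

*Step 3: upward movement accumulates.* Take a smooth function $\zeta$ with values in $[0,1]$, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. For $\epsilon>0$ let $\Phi(x)=x^2\zeta(x/\epsilon)$. Then
$$x_+^2\le\Phi(x)\le x^2,\qquad x_-\Phi(x)\le\epsilon x^2,$$
and the second and third derivatives of $\Phi$ are bounded. We follow the mean of $\Phi(\Delta)$, which starts at zero and is unchanged by measurements.

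By (3.3), treatment $k$ decreases it by $M_k'[\Phi(\Delta)\{1-w_k(U_k)\}]$. Let $U^*$ be an independent draw from the law of $U_k$ given $(H_k,O_k)$, and let $E^*$ average over this draw. Assumption 4 gives
$$1-w_k(U_k)\le BE^*\{\varphi(U^*)-S_k\}_+\le B\{v_k^{1/2}+|z_k-S_j|+\Delta_-\}.$$
The first two terms on the right are functions of $U_j$ and the record, given which $\Phi(\Delta)$ has mean at most $Q'$. Also $\|z_k-S_j\|\le e_k^{1/2}+\|Q'\|^{1/2}$. The decrease is therefore at most
$$B\|Q'\|\{\epsilon+2e_k^{1/2}+\|Q'\|^{1/2}\}. \tag{A1.7}$$

For the transition, consider $\Phi(x+\xi)-\Phi(x)-\Phi'(x)\xi$ as a function of $x$. It equals $\Phi(\xi)$ at $x=0$, and its derivative is at most $C_\epsilon\xi^2$ in absolute value. Thus
$$\Phi(x+\xi)-\Phi(x)\ge\xi_+^2+\Phi'(x)\xi-C_\epsilon|x|\xi^2.$$
Put $x=\Delta$ and $\xi=S_{k+1}-S_k$, and use $|\Phi'(x)|\le C_\epsilon|x|$ and Assumption 1. The transition increases the mean of $\Phi(\Delta)$ by at least
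$$G_k-C_\epsilon\delta\|Q''\|^{1/2}. \tag{A1.8}$$

*Step 4: comparison.* Combining (A1.3) and (A1.6)–(A1.8), we obtain
$$e_{j+m}\ge\sum_{k=j}^{j+m-1}\big[G_k-C\delta(\epsilon+e_k^{1/2})-o(\delta)\big]. \tag{A1.9}$$
The remainder is uniform in $j$ for fixed $m$ and $\epsilon$, and $C$ does not depend on $\epsilon$.

Sum over $j$. All but at most $2m$ of the $G_k$ appear $m$ times. Also $\delta\sum e_k^{1/2}\le(\delta\sum e_k)^{1/2}\to0$. By (A1.2),
$$\sum_{k<K}G_k\le\frac{1+\Lambda}{sm}+C\epsilon+o(1). \tag{A1.10}$$
Let $K\to\infty$, then $\epsilon\to0$, then $m\to\infty$. This proves (4.1).

*Step 5: collapse.* Under Assumption 5(i), Eq. (4.1) gives $\delta\sum_kM_k''(S_k\le1-\alpha)\to0$ for every $\alpha>0$.

Under Assumption 5(ii), it gives the same for the event $\alpha\le S_k\le1-\alpha$. In that case $\log S_k$ has nonnegative conditional covariance with $w_k(U_k)$. Eq. (3.3) then gives $M_k''(\log S_k)\ge-2\Lambda$ by induction, so $M_k''(S_k<\alpha)\le2\Lambda/\log(1/\alpha)$ for $\alpha<1$.

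In either case $\delta\sum_kM_k''(1-S_k)\to0$. Now take $k\ge tK$ and $0<\alpha<t$. By (A1.1),
$$M_k(1-S_k)\le M_j''(1-S_j)+\Lambda\alpha\qquad\text{for }k-\alpha K\le j<k.$$
Average over these $j$, let $K\to\infty$, and then let $\alpha\to0$. This gives $M_k(S_k)\to1$ uniformly in $k\ge tK$. Eq. (4.2) follows from (3.2) and the continuity of $\mu$. ∎

**Proof of Theorem 5.3:** Step 1 is unchanged. Fix $L>0$ and take $m=\lceil L/s\rceil$. Then $sm\le L+1$ and $m^2\delta\to0$. Constants may depend on $L$ but not on $K$.

Since $r_k\le1+Bs$, the product of the multipliers between visits $j$ and $j+m$ is bounded. Without these multipliers, Burkholder's inequality and the moment conditions bound the fourth moment of $|U-U_j|$ by $C(m\delta)^2$. The same bound therefore holds with them, and Jensen's inequality gives $\|Q\|\le Cm\delta$ at every stage.

The second inequality in (A1.5) now holds with $Bs$ in place of $B$. A treatment and a transition together thus change $\bar\Delta$ by a variable of norm at most $C\delta$. With (A1.4), one visit turns $\|\bar\Delta\|^2$ into at most
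$$(1+Bs)\big[(1+1/m)\{\|\bar\Delta\|^2+Cm^2\delta^2\}+(1+m)C\delta^2\big].$$
Hence $\|\bar\Delta\|^2\le Cm^3\delta^2=o(m\delta)$ at every stage.

Eq. (A1.7) also holds with $Bs$ in place of $B$, and $s\|Q'\|\le C\delta$. Therefore (A1.9) remains true. Since $m\delta\to0$ and $\delta/s\to0$, so does (A1.10), whose first term is now at most $(1+\Lambda)/L$. Let $K\to\infty$, $\epsilon\to0$ and $L\to\infty$ in turn. Step 5 is unchanged. ∎

## Appendix 2: Proof of Theorem 5.1

Condition on $H_k$, and let $E$ average over $(O_k,A_k)$ as the algorithm draws them. Let $x,x',x''$ be the probabilities that $U_k=1$ given $H_k$, $(H_k,O_k)$ and $H_{k+1}$. Let $x^+$ be the probability that $U_{k+1}=1$ given $H_{k+1}$. Put $D_1=1+D$ and $\gamma=1-\varepsilon\ge7/8$.

By Bayes' rule, $x''=xR$, where $R=R_1R_2$, $R_1=f_k(O_k\mid1)/\bar f_k(O_k)$ and $R_2=r_k(A_k,1)$. Abbreviate the three densities to $f_0,f_1,\bar f$. Assumption 4 gives $w_k(1)-1\ge s(1-x')$. Hence, by Jensen's inequality under $f_1$,
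$$ER-1\ge s(1-x)\int\frac{f_0f_1}{\bar f}\ge\frac{s(1-x)}{\int f_1\bar f/f_0}\ge\frac{s(1-x)}{D_1}.$$
By convexity, $E(R_1-1)^2\le D(1-x)$. Also $R_2\le B$, $|R_2-1|\le B(1-x')$ and $Ex'=x$. Writing $R-1=(R_1-1)R_2+(R_2-1)$, we obtain
$$E(R-1)^2\le2B^2D_1(1-x).$$
The tangent inequality $R^{-\varepsilon}\ge1-\varepsilon(R-1)$ implies $R^\gamma\ge1+\gamma(R-1)-\varepsilon(R-1)^2$. By the choice of $\varepsilon$,
$$E(x'')^\gamma\ge x^\gamma+\frac{s}{2D_1}x^\gamma(1-x). \tag{A2.1}$$

Next put $z=x''+\lambda\delta(1-x'')$. Then $x^+\ge(1-\Lambda\delta)z$, so by concavity
$$(x^+)^\gamma\ge z^\gamma-\Lambda\delta\ge(x'')^\gamma+\gamma\lambda\delta\,z^{-\varepsilon}(1-x'')-\Lambda\delta. \tag{A2.2}$$

If $x>\delta/s$, the last term of (A2.1) is at least $\delta(sK)^\varepsilon(1-x)/(2D_1)$.

If $x\le\delta/s$, then $Ex''\le B\delta/s$. With probability at least $1/2$ we therefore have $x''\le2B\delta/s\le1/2$ and $z\le3B\delta/s$. Since $B\ge1$, $(3B)^\varepsilon\le3^{1/8}<1.15$. The middle term on the right of (A2.2) then has mean at least $\lambda\delta(sK)^\varepsilon/6$.

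In both cases
$$E(x^+)^\gamma\ge x^\gamma+\delta N(1-x)-\Lambda\delta.$$
Let $d_k$ be the mean of $1-x^\gamma$ under $M_k$. Since $1-x\ge1-x^\gamma$ and $\delta N\le1$, we have $d_{k+1}\le(1-\delta N)d_k+\Lambda\delta$. Thus $d_k\le e^{-Nk/K}+\Lambda/N$. The inequality $1-x\le2(1-x^\gamma)$ gives (5.1). Finally, $s\log K\to\infty$ implies $s\log(sK)\to\infty$, and hence $N\to\infty$. ∎

## Appendix 3: Proof of Theorem 5.2

Under $P^g$ the state is Markov with transition matrix $I+\delta q$, which gives the first assertion. For the second we use a perturbed test function (Kushner, 1984).

Put $s=1/\log K$. Let $\rho,\rho',\rho''$ be the laws of $U_k$ given $H_k$, $(H_k,O_k)$ and $H_{k+1}$, and let $\rho^+$ be the law of $U_{k+1}$ given $H_{k+1}$. Let $u$ be a most probable state under $\rho$, and put $y=y_k=1-\rho_u$. As in Appendix 2, $E$ averages over one visit of the algorithm. The positive constants $c,C$ and all remainders are uniform over visits and records.

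The model gives the following facts.

- Every coordinate of these laws is at least $c\delta$.
- The ratios $\rho_v'/\rho_v$ and $\rho_v''/\rho_v$ lie in $[c,C]$.
- $|\rho_v''-\rho_v'|\le Cs\rho_v'(1-\rho_v')$ and $|\rho_v^+-\rho_v''|\le C\delta$.
- Some state $v$ has $\rho_v\ge cy$ and $\|f_v-\bar f\|_1\ge c$. Indeed, one of the two most probable states has this property, because the $f_v$ are distinct.

*Step 1: the state is usually known.* For $0<\epsilon\le1/2$, consider $\sum_v\rho_v^{1-\epsilon}$. On any compact subinterval of $(0,\infty)$,
$$x^{1-\epsilon}\le1+(1-\epsilon)(x-1)-c\epsilon(x-1)^2.$$
Apply this with $x=f_v/\bar f$. By the last fact above, a measurement decreases the mean of the sum by at least $c\epsilon y^{1-\epsilon}$. A treatment increases the sum by at most $Csy^{1-\epsilon}$, and a transition by at most $C\delta^{1-\epsilon}$. These constants do not depend on $\epsilon$.

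Take $\epsilon$ to be a sufficiently large fixed multiple of $s$. Then $\delta^{1-\epsilon}=O(\delta)$, and summation gives
$$\sum_{k<K}M_k(y_k)\le C/s. \tag{A3.1}$$
Next consider $\sum_v\rho_v^2$. A measurement increases its mean by at least $cy^2$. A treatment changes it by $O(sy)$ and a transition by $O(\delta)$. Hence $\sum_kM_k(y_k^2)\le C$. With (A3.1) and the Cauchy–Schwarz inequality,
$$s\sum_{k<K}M_k(y_k^{3/2})\le Cs^{1/2}\to0. \tag{A3.2}$$

*Step 2: a function that selection nearly preserves.* Let $\Psi_{vw}(x)=x^{1-s\theta_{vw}}-x$. For $c\delta\le x\le C$, the factor $x^{-s\theta_{vw}}$ is bounded, and
$$|\Psi_{vw}(x)|\le Csx|\log x|,\qquad|\Psi_{vw}'(x)|\le Cs(1+|\log x|)\le C. \tag{A3.3}$$
Fix a vector $h$, write $\rho(h)=\sum_v\rho_vh_v$, and define
$$F(\rho)=\rho(h)+\sum_{v\ne w}(h_w-h_v)\,\rho_v\Psi_{vw}(\rho_w).$$
Then $F(\rho)=\rho(h)+O(s)$. More precisely, (A3.3) bounds every $|\Psi_{vw}(\rho_w)|$ by $Cs\sqrt y$, so
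$$F(\rho)=\rho(h)+\sum_{w\ne u}(h_w-h_u)\Psi_{uw}(\rho_w)+O(sy^{3/2}). \tag{A3.4}$$
The same holds for $\rho''$, with the same $u$ and $y$.

Let $E_v$ average over $(o,a)$ with probabilities $f_v(o)g(a\mid o)$. Write $\pi_v=\pi(a\mid v,o)$. For $w\ne u$, put $\ell_w=f_w\pi_w/(f_u\pi_u)$. Then $\rho_w''=\rho_w\ell_w\{1+O(y)\}$, and $\bar f=f_u+O(y)$. By (A3.3),
$$E\Psi_{uw}(\rho_w'')=\rho_w^{1-s\theta_{uw}}E_u\ell_w^{1-s\theta_{uw}}-\rho_wE_u\ell_w+O(sy^{3/2}).$$
By the definition of $\theta_{uw}$,
$$E_u\ell_w^{1-s\theta_{uw}}=1-s\theta_{uw}E_w\log(f_w/f_u)+sE_w\kappa_{uw}+o(s)=1+o(s).$$
Consequently
$$E\Psi_{uw}(\rho_w'')-\Psi_{uw}(\rho_w)=-\rho_w(E_u\ell_w-1)+o(s)y+O(sy^{3/2}). \tag{A3.5}$$
On the other hand, $\bar\pi=\pi_u\{1+O(sy)\}$, so
$$E\rho_w''-\rho_w=\rho_wE_w(\pi_w/\bar\pi-1)=\rho_w(E_u\ell_w-1)+O(sy^2). \tag{A3.6}$$
Since $\rho(h)=h_u+\sum_{w\ne u}(h_w-h_u)\rho_w$, the leading terms of (A3.5) and (A3.6) cancel in (A3.4). Thus
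$$EF(\rho'')-F(\rho)=o(s)y+O(sy^{3/2}).$$
By (A3.1) and (A3.2), the mean absolute values of these terms have sum $o(1)$.

*Step 3: transitions.* By (A3.3), the gradient of $F$ is bounded on the segment from $\rho''$ to $\rho^+$. Hence $F(\rho^+)-F(\rho'')=O(\delta)$ always.

Suppose that $y\le\delta/s^2$. Along the segment, every coordinate $w\ne u$ then lies in $[c\delta,C\delta/s^2]$, where $\Psi_{uw}'=e^{\theta_{uw}}-1+o(1)$. Therefore
$$\frac{\partial F}{\partial\rho_u}=h_u+o(1),\qquad\frac{\partial F}{\partial\rho_w}=h_u+e^{\theta_{uw}}(h_w-h_u)+o(1).$$
Also $\rho_w^+-\rho_w''=\delta q_a(u,w)+o(\delta)$, and the increments sum to zero. Averaging over $(o,a)$ gives
$$E\{F(\rho^+)-F(\rho'')\}=\delta\rho(\tilde qh)+o(\delta).$$
By (A3.1), the expected number of visits with $y>\delta/s^2$ is $O(sK)=o(K)$. Those visits contribute $o(1)$ in total.

Let $\nu_k$ be the law of $U_k$ under $M_k$. Steps 2 and 3 give, uniformly in $k\le K$,
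$$\nu_k(h)=\nu(h)+\delta\sum_{j<k}\nu_j(\tilde qh)+o(1).$$
Apply this to a basis of vectors $h$. The discrete Gronwall inequality gives $\nu_k=\nu(I+\delta\tilde q)^k+o(1)$, uniformly in $k$, which proves the theorem. ∎
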